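\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{conj}[defi]{Conjecture}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vd}{vd}
\DeclareMathOperator{\nM}{nM}
\newcommand{\mvd}{\mu\mathrm{vd}}
\newcommand{\inn}[2]{#1\langle #2\rangle}
\newcommand{\sm}{\setminus}

\begin{document}

\title{On the minimum variable degree of\\ balanced lean clause-sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kullmann and Zhao showed that a lean clause-set of surplus $k$ has a variable with at most $\nM(k) = k + \log_2 k + O(1)$ occurrences, and they asked whether this extends to larger classes. We determine how far it extends to \emph{balanced lean} clause-sets, which have no non-trivial balanced autarky. These correspond to L-matrices, and they include the minimally non-2-colourable hypergraphs. Let $k \ge 0$ and $r := \nM(k+1) - k$, so that $r \le 2 + \log_2(k+1)$. For every $n \ge r$ we construct a balanced lean clause-set with $n$ variables and surplus $k$ in which all variables occur at least $\nM(k+1) + \lfloor \log_2(n/r) \rfloor$ times. So the bound fails at every surplus. We prove that these examples are optimal up to an additive term $\log_2 r + O(1)$: every balanced lean clause-set with $n$ variables and surplus $k$ has a variable with at most $\nM(k+1) + \log_2 n + O(1)$ occurrences, where the constant is absolute. The case $k=0$ goes back to Thomassen.
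\end{abstract}

\section{Introduction}
\label{sec:intro}

We investigate which kinds of irredundancy force a conjunctive normal form $F$ to have a rarely occurring variable. Let $\mvd(F)$ be the least number of occurrences of a variable of $F$. The deficiency $\delta(F)$ is the number of clauses minus the number of variables. The surplus $\sigma(F) \le \delta(F)$ is the least deficiency of a restriction of $F$ to a non-empty set of variables. Kullmann and Zhao \cite[Theorem 4.1]{KZ10} proved
\[
  \mvd(F) \le \nM(\sigma(F))
\]
for lean $F$, that is, for $F$ without non-trivial autarkies. Here $\nM(j)$ is the $j$-th positive integer not of the form $2^i-1$. Later they showed that the bound is attained at every surplus \cite[Section 9.3]{KZ14}, so the function $\nM$ cannot be lowered.

The other way to improve the theorem, raised in \cite[Section 5]{KZ10}, is to exclude fewer autarkies. If only matching autarkies are excluded, then $\mvd(F)$ can be linear in the number of variables, at every positive deficiency \cite[Lemma 5.2]{KZ10}. We exclude the \emph{balanced} autarkies, which give every clause they touch both a true and a false literal. This yields the class of \emph{balanced lean} clause-sets, which contains the lean ones.

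Let $B(k,n)$ be the maximum of $\mvd(F)$ over balanced lean multi-clause-sets with surplus $k \ge 0$ and $n$ variables, and let $r := \nM(k+1)-k$. Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that for $n \ge r$
\begin{equation}\label{eq:main}
  \nM(k+1) + \lfloor \log_2 (n/r) \rfloor \;\le\; B(k,n) \;\le\; \nM(k+1) + \log_2 n + O(1),
\end{equation}
with an absolute constant. In other words, to exceed $\nM(k+1)$ by $j \ge 0$ one needs $\Omega(2^j)$ variables, and $r \cdot 2^j$ variables suffice. The two sides of \eqref{eq:main} differ by at most $\log_2 \log_2 (k+2) + O(1)$. So in the bound $k + \log_2(k+1) + \log_2 n + O(1)$ all three coefficients are best possible. We do not close the remaining doubly logarithmic gap.

The construction is short, and most of the work lies in showing that it can hardly be beaten. The proof in \cite{KZ10} rests on the fact that assigning one variable can satisfy half of its clauses. In the balanced setting, assigning one variable satisfies no clause. Instead we identify two variables which share almost all their clauses. The difficulty is to show that such a pair exists and that it may be identified.

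\paragraph{Related work}

Balanced autarkies are studied in \cite{Ku07}. Balanced lean clause-sets are the L-matrices of qualitative matrix analysis \cite{KLM84,BS95}; these connections, and those to hypergraph colouring, are surveyed in \cite[Section 1.6]{KZ14}. That their deficiency is non-negative is the linear algebra argument of Seymour \cite{Se74}.

The closest earlier result besides \cite{KZ10,KZ14} is due to Thomassen \cite{Th85}. A digraph of order $n$ and minimum outdegree at least $\lfloor \log_2 n \rfloor + 1$ has, for every set of arcs, a cycle using an even number of them, and this is best possible. By the correspondence between even cycles and square L-matrices \cite{Th86}, this is essentially the case $k=0$ of \eqref{eq:main}. Our examples combine the binary-tree pattern familiar from that case with the full clause-sets which are extremal in \cite{KZ14}. We know of no earlier upper bound of the form \eqref{eq:main} for general $k$.

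\paragraph{Overview}

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:critical} develops a replacement for splitting on a variable. Section \ref{sec:upper} proves the upper bound, first with $10 \log_2 k$ in place of $\log_2 k$ (Subsection \ref{sec:weak}), and then in its final form (Subsection \ref{sec:sharp}). The examples are given in Section \ref{sec:lower}, which can be read directly after Section \ref{sec:prelim}. Section \ref{sec:open} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Clause-sets}

A \textbf{clause} is a finite set of literals without a complementary pair. To \emph{complement} a clause means to negate all its literals. A \textbf{multi-clause-set} $F$ is a finite family of clauses, and a \textbf{clause-set} is one without repetitions. We write $c(F)$ for the number of clauses, $\var(F)$ for the set of variables and $n(F)$ for its size. The \textbf{degree} $\vd_F(v)$ counts the clauses containing $v$ or $\overline{v}$. For a family $S$ of clauses let
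\[
  m_S(v) := |S| - \vd_S(v)
\]
be the number of its clauses which miss $v$.

The restriction $F[X]$ consists of the clauses meeting the variable set $X$, each cut down to $X$, with multiplicities kept. It preserves the degrees of the variables in $X$. We have $\delta(F) = c(F) - n(F)$ and $\sigma(F) = \min \delta(F[X])$ over $\emptyset \ne X \subseteq \var(F)$.

For $k \ge 0$ put $r(k) := \nM(k+1) - k$. By \cite[Section 3]{KZ10} the number $r = r(k)$ fulfils
\begin{equation}\label{eq:r}
  2^{r-1} \le k + r \le 2^r - 2, \qquad 2 \le r \le 2 + \log_2(k+1).
\end{equation}

\subsection{Balanced autarkies}

Consider $F$ over a finite variable set $V \supseteq \var(F)$, by default $V = \var(F)$. A partial assignment on $V$ \textbf{balances} a clause if it makes one of its literals true and another one false. It is a \textbf{balanced autarky} if it balances every clause in which it assigns a variable. $F$ is \textbf{balanced lean} if the empty assignment is its only balanced autarky.

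A \textbf{realisation} of $F$ is a real matrix with a row for each clause $C$ and a column for each $v \in V$. The entry is positive if $v \in C$, negative if $\overline{v} \in C$, and zero otherwise. The balanced autarkies are exactly the sign patterns of kernel vectors of realisations. Thus $F$ is balanced lean iff all its realisations have linearly independent columns. This property passes to restrictions, and it implies $c(F) \ge |V|$.

We call $F$ \textbf{independent} if all its realisations have linearly independent rows. This holds in particular if $F$ is balanced lean with $c(F) = |V|$. The next lemma is the first-moment argument behind the square case (compare \cite{Th85}), with one variable exempted.

\begin{lem}\label{lem:kraft}
  Let $J$ be a non-empty independent multi-clause-set, and let $\rho$ be a variable such that every clause of $J$ has a variable other than $\rho$. Then
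  \[
    \sum_{v \in \var(J) \sm \{\rho\}} 2^{-\vd_J(v)} \ge \tfrac14 .
  \]
\end{lem}
\begin{proof}
  Complement each clause independently with probability $1/2$. If afterwards every variable of $J$ occurred in both signs, we could choose entries with all column sums zero, contradicting independence. The union bound gives $\sum_{v \in \var(J)} 2^{-\vd_J(v)} \ge 1/2$. This suffices unless $\rho$ occurs in exactly one clause $C$. If $C$ is the only clause, the claim is trivial. Otherwise apply the last inequality to $J$ without $C$, where the degrees are smaller by at most one.
\end{proof}

\section{Critical systems}
\label{sec:critical}

After some variables have been assigned, a clause may lack only one of the two truth values. We therefore need two kinds of clauses.

\begin{defi}\label{def:system}
  A \textbf{system} $G$ consists of a non-empty finite variable set $V$ and a finite family of non-empty clauses over $V$, each marked \textbf{one-sided} or \textbf{two-sided}. A \textbf{solution} is an assignment of $V$ which makes a literal true in every one-sided clause and balances every two-sided clause. Let $\delta(G) := c(G) - |V|$.
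  \begin{enumerate}
  \item $G$ is \textbf{pure} if all clauses are two-sided, and \textbf{anchored} if more than $\delta(G)$ clauses are one-sided.
  \item For $U \subseteq V$, the family $\inn{G}{U}$ consists of the clauses with all variables in $U$. The \textbf{boundary} $\partial U$ consists of the clauses meeting both $U$ and $V \sm U$. An assignment of $U$ is \textbf{good} if it balances all clauses of $\inn{G}{U}$.
  \item $G$ is \textbf{critical} if it has no solution and $c(\inn{G}{U}) \le |U|-1$ for all $\emptyset \ne U \subsetneq V$. Such a set $U$ is \textbf{tight} if equality holds.
  \item The \textbf{weights} are $w_G(v) := 2^{\delta(G) - \vd_G(v)}$ and $w(G) := \sum_{v \in V} w_G(v)$.
  \end{enumerate}
\end{defi}
Remarks:
\begin{enumerate}
\item Our aim is a lower bound on $w(G)$ which depends only on $\delta(G)$.
\item A system with one variable has weight $1/2$.
\item The complement of a good assignment is good.
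\end{enumerate}

Part 3 of the next lemma is a relative form of a colouring theorem of Lov\'asz \cite{Lo70}.

\begin{lem}\label{lem:tight}
  Let $G$ be critical with $|V| \ge 2$.
  \begin{enumerate}
  \item Every singleton is tight.
  \item For tight $Z$ we have $|\partial Z| \ge \delta(G)+2$, with equality iff $V \sm Z$ is tight.
  \item If $Z$ is tight and $Z \subseteq W \subsetneq V$, then every good assignment of $Z$ extends to a good assignment of $W$. In particular, every $W \subsetneq V$ has a good assignment.
  \end{enumerate}
\end{lem}
\begin{proof}
  Part 1 is immediate, and Part 2 follows from
  \[
    |\partial Z| = |V| + \delta(G) - c(\inn{G}{Z}) - c(\inn{G}{V \sm Z}).
  \]
  For Part 3, let $J$ be a family of clauses from $\inn{G}{W} \sm \inn{G}{Z}$, and let $U := \var(J) \sm Z$. Then $|Z|-1+|J| \le c(\inn{G}{Z \cup U}) \le |Z|+|U|-1$. By Hall's theorem, the clauses of $\inn{G}{W} \sm \inn{G}{Z}$ can be matched to distinct variables of $W \sm Z$ occurring in them.

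  Assign the unmatched variables of $W \sm Z$ arbitrarily. As long as the set $U$ of unassigned variables of $W$ is non-empty, its $|U|$ matched clauses cannot all lie in $\inn{G}{U}$. So one of them contains an assigned variable, and we balance this clause by assigning its matched variable.
\end{proof}

As in \cite{KZ10}, we pass to a set of variables realising the surplus.

\begin{lem}\label{lem:restrict}
  A critical pure system is balanced lean. Conversely, a balanced lean pure system $H$ has a critical restriction $H[X]$ with $0 \le \delta(H[X]) = \sigma(H) \le \delta(H)$, and hence with $w(H[X]) \le w(H)$.
\end{lem}
\begin{proof}
  In a critical pure system, a non-trivial balanced autarky together with a good assignment of the remaining variables would be a solution.

  For the converse, take an inclusion-minimal $X \ne \emptyset$ with $\delta(H[X]) = \sigma(H)$. Then $G := H[X]$ is balanced lean, so it has no solution and $\delta(G) \ge 0$. For $\emptyset \ne U \subsetneq X$, minimality gives $\delta(G) < \delta(H[X \sm U]) = \delta(G) + |U| - c(\inn{G}{U})$.
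\end{proof}

To preserve criticality we assign a whole tight set at once. We call an application of the following lemma a \textbf{step}.

\begin{lem}\label{lem:step}
  Let $G$ be critical and $Z_0$ tight. Let $S \subseteq \partial Z_0$ be a possibly empty family of one-sided clauses, all satisfied by one good assignment of $Z_0$. Let $Z \supseteq Z_0$ be inclusion-maximal among the tight sets with $S \subseteq \partial Z$. Then there is an anchored critical system $G'$ on $V \sm Z$ such that:
  \begin{enumerate}
  \item Its clauses are those of $G$ outside $\inn{G}{Z} \cup S$, cut down to $V \sm Z$ and possibly complemented. Such a clause is one-sided iff it was one-sided or belongs to $\partial Z$.
  \item $\delta(G') = \delta(G) + 1 - |S|$, and $w_{G'}(v) = 2^{1 - m_S(v)} w_G(v)$ for $v \in V \sm Z$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Extend the given assignment to a good assignment $\varphi$ of $Z$. Define $G'$ by Part 1, complementing exactly those two-sided clauses of $\partial Z$ in which $\varphi$ makes no literal false. A solution of $G'$ together with $\varphi$ would solve $G$, so $G'$ has no solution. Part 2 follows by counting. There are at least $|\partial Z| - |S| \ge \delta(G')+1$ one-sided clauses, so $G'$ is anchored.

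  Suppose $c(\inn{G'}{U}) \ge |U|$ for some $\emptyset \ne U \subsetneq V \sm Z$. Then $\inn{G}{Z \cup U}$ has at least $|Z|+|U|-1$ clauses outside $S$. Hence $Z \cup U$ is tight, and no clause of $S$ lies in $\inn{G}{Z \cup U}$. This contradicts the maximality of $Z$.
\end{proof}

We identify each clause of $G'$ with the clause of $G$ it comes from. The central lemma says that the deficiency can be reduced by a constant factor while the weight grows by at most a constant factor, however many steps this takes. The coefficients $\lambda$ will be needed in Subsection \ref{sec:sharp}.

\begin{lem}\label{lem:phase}
  Let $G$ be anchored and critical with $s := \delta(G) \ge 2$. Let $\lambda : V \to [1,\infty)$ fulfil $\Lambda := \sum_v \lambda(v) w_G(v) < 1/16$. Then a sequence of steps leads to an anchored critical system $G'$ on a set $V'$ with $0 \le \delta(G') - 1 \le \frac34 (s-1)$ and
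  \[
    \sum_{v \in V'} \lambda(v)\, 2^{m_S(v)}\, w_{G'}(v) \le 16 \Lambda .
  \]
  Here $S$ is the family used in the last step, and $|S| = s - \delta(G') + 1$.
\end{lem}
\begin{proof}
  Let $a := \lfloor (s+2)/4 \rfloor$, so that $1 \le a \le s-1$ and $a \ge (s-1)/4$. Call a critical system \emph{ripe} if some tight set has at least $2a+1$ one-sided clauses in its boundary. A good assignment of this set or its complement satisfies $a+1$ of them. A step with these $a+1$ clauses as $S$ lowers the deficiency by $a$. So by Lemma \ref{lem:step} it suffices to reach a ripe system $H$ of deficiency $s$ with $\sum_v \lambda(v) w_H(v) \le 8\Lambda$. We may assume that $G$ is not ripe.

  \emph{The potential.} Let $\theta := 1 - \frac1{2a}$, so that $\theta^{-2a} \le 4$. For a system $H$, let $t_H(v)$ count the one-sided clauses containing the variable $v$. For a one-sided clause $C$ of $H$, let $\chi_C(v)$ be $1$ if $v \in \var(C)$ and $0$ otherwise, and put
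  \[
    \psi_{H,C}(v) := \lambda(v)\, w_H(v)\, 2^{\chi_C(v)}\, \theta^{\,t_H(v) - \chi_C(v)} .
  \]
  We maintain a pair $(H,C)$ such that $H$ is critical of deficiency $s$, has at least two variables, is not ripe, and $\sum_v \psi_{H,C}(v) \le 2\Lambda$. As singletons are tight, we then have $t_H(v) \le 2a$ for all $v$. We start with $G$ and any of its one-sided clauses; $G$ has at least two variables because $w(G) < 1/2$.

  \emph{The next step.} Among the tight sets $Z$ of $H$ with $C \in \partial Z$, choose one maximising $\sum_{v \in Z} \psi_{H,C}(v)$. Such sets exist, since the variables of $C$ give singletons. As $\psi_{H,C}$ is positive, $Z$ is inclusion-maximal. A good assignment of $Z$ or its complement satisfies $C$. So the step with $Z$ and $S = \{C\}$ yields a critical system $H'$ of deficiency $s$, and for its variables
  \[
    \lambda(v) w_{H'}(v) = \lambda(v) w_H(v) 2^{\chi_C(v)} \le 4 \psi_{H,C}(v).
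  \]
  Thus $\sum_v \lambda(v) w_{H'}(v) \le 8\Lambda < 1/2$, and $H'$ has at least two variables. If $H'$ is ripe, we are done.

  \emph{The next clause.} Otherwise let $N$ be the family of two-sided clauses of $H$ in $\partial Z$. These have just become one-sided, and $|N| \ge |\partial Z| - 2a$ because $H$ is not ripe. With $j(v) := \vd_N(v)$, for $C' \in N$ and every variable $v$ of $H'$ we have
  \[
    \psi_{H',C'}(v) = \psi_{H,C}(v) \cdot \theta^{j(v)} (2/\theta)^{\chi_{C'}(v)} .
  \]
  By Lemma \ref{lem:tight} there are two cases.

  Suppose $|\partial Z| \ge s+3$. Then $|N| \ge 2a+1$, since $4a \le s+2$. Choose $C' \in N$ uniformly at random. Using $2/\theta - 1 = \frac{2a+1}{2a-1}$, the expected value of the factor is
  \[
    \theta^{j(v)} \Big( 1 + \frac{2a+1}{2a-1} \cdot \frac{j(v)}{|N|} \Big) \le \theta^{j(v)} \Big( 1 + \frac{1}{2a-1} \Big)^{j(v)} = 1 .
  \]
  So for some $C'$ the sum does not increase.

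  Suppose $|\partial Z| = s+2$. Then the complement of $Z$ is tight and has the same boundary. By the choice of $Z$, the variables of $H'$ carry at most half of $\sum_v \psi_{H,C}(v)$. We have $|N| \ge 2a > 0$. For any $C' \in N$ the factor is at most $2$, because $\chi_{C'}(v) \le j(v)$. Again the sum does not increase.

  We continue with $(H',C')$. The number of variables decreases, so eventually we reach a ripe system.
\end{proof}

\section{Balanced lean clause-sets and the surplus}
\label{sec:upper}

We prove the upper bound of \eqref{eq:main} in the stronger form of a Kraft-type inequality.

\begin{thm}\label{thm:upper}
  There is an absolute constant $\gamma > 0$ such that every balanced lean multi-clause-set $F$ with $n(F) > 0$ and $k := \sigma(F)$ fulfils
  \[
    \sum_{v \in \var(F)} 2^{-\vd_F(v)} \ge \frac{\gamma}{(k+1)\, 2^k} .
  \]
  Consequently $\mvd(F) \le k + \log_2(k+1) + \log_2 n(F) + \log_2(1/\gamma)$.
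\end{thm}

By \eqref{eq:r} we have $k + \log_2(k+1) \le \nM(k+1)$, so this yields the right half of \eqref{eq:main}. The degree bound increases with $k$, and thus also holds with $k := \delta(F)$.

\begin{corol}\label{cor:apps}
  For $n \ge 1$ and $k \ge 0$ let $d := k + \log_2((k+1)n/\gamma)$.
  \begin{enumerate}
  \item An edge-minimal non-2-colourable hypergraph with $n$ vertices, none of them isolated, and $n+k$ edges has a vertex of degree at most $d$.
  \item An $n \times (n+k)$ L-matrix (all matrices with its sign pattern have independent rows) has a row with at most $d$ non-zero entries.
  \end{enumerate}
\end{corol}
\begin{proof}
  For Part 1 read the edges as positive clauses. A non-trivial balanced autarky, together with a 2-colouring of the untouched edges, would colour the hypergraph. For Part 2 read the columns as clauses.
\end{proof}

\subsection{A polynomial bound on the weight}
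\label{sec:weak}

\begin{lem}\label{lem:weak}
  Let $G$ be critical.
  \begin{enumerate}
  \item If $G$ is anchored, then $w(G) \ge 1/2$ for $\delta(G) = 1$, and $w(G) \ge 2^{-5} (\delta(G)-1)^{-10}$ for $\delta(G) \ge 2$.
  \item If $G$ is pure, then $w(G) \ge 2^{-6} \max(1,\delta(G))^{-10}$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Let $G$ be anchored with $\delta(G) = 1$. Add a new variable $\rho$ positively to all one-sided clauses, and mark them two-sided. The resulting pure system has deficiency $0$. It has no solution, since by complementing we could assume $\rho = 0$ and would obtain a solution of $G$. At least two clauses contain $\rho$, so at most $|V|-1$ clauses have all their variables in $V$. The set $\{\rho\}$ contains no clause, and for all other sets the counting condition is inherited from $G$. So the new system is critical, and hence independent by Lemma \ref{lem:restrict}. Lemma \ref{lem:kraft} gives $w(G) = 2\sum_{v \in V} 2^{-\vd_G(v)} \ge 1/2$.

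  For $\delta(G) \ge 2$ we use induction, and may assume $w(G) < 1/16$. Lemma \ref{lem:phase} with $\lambda = 1$ gives $G'$ with $w(G) \ge w(G')/16$. If $\delta(G') = 1$, then $w(G) \ge 2^{-5}$. Otherwise apply the induction hypothesis and $16 \le (4/3)^{10}$.

  In Part 2 we may assume $|V| \ge 2$. A step with $S = \emptyset$ yields an anchored system of deficiency $\delta(G)+1 \ge 1$ and weight at most $2w(G)$, and Part 1 applies.
\end{proof}

With Lemma \ref{lem:restrict} this already gives an explicit bound for balanced lean $F$ of surplus $k \ge 1$, namely $\mvd(F) \le k + \log_2 n(F) + 10 \log_2 k + 6$.

\subsection{Proof of the general bound}
\label{sec:sharp}

To reduce the exponent $10$ to $1$, we have to nearly halve the deficiency while only doubling the weight. We do so by identifying two variables. Call a tight set $U$ of a critical pure system $G$ \textbf{stiff} if $\inn{G}{U}$ is independent. If $|V| \ge 2$, then all singletons are stiff. Stiff sets are the only obstacle to identification.

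\begin{lem}\label{lem:identify}
  Let $G$ be critical and pure. Let $x \ne y$ be variables which lie in no common stiff set and occur together in $\ell$ clauses. Then there is a critical pure system $G'$ with fewer variables, $\delta(G') \le \delta(G) + 1 - \ell/2$ and $w(G') \le 2w(G)$.
\end{lem}
\begin{proof}
  Each of the $\ell$ clauses acquires a complementary pair under one of the substitutions $y := x$ and $y := \overline{x}$. Choose the substitution for which the family $S$ of such clauses has size at least $\ell/2$, apply it, and delete $S$. We get a pure system $H$ on $V \sm \{y\}$ without solution, with $\delta(H) = \delta(G)+1-|S|$. Degrees drop by at most $|S|$, so $w(H) \le 2w(G)$. By Lemma \ref{lem:restrict} it suffices to show that $H$ is balanced lean.

  Suppose not. Take a balanced autarky of $H$ with maximal domain, and let $U$ be the set of unassigned variables, so that $\emptyset \ne U \subsetneq V \sm \{y\}$. By maximality $\inn{H}{U}$ is balanced lean over $U$, and so has at least $|U|$ clauses. Since $G$ is critical, this forces that $x \in U$, that $U \cup \{y\}$ is tight, and that $\inn{G}{U \cup \{y\}}$ contains no clause of $S$.

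  Take any realisation of $\inn{G}{U \cup \{y\}}$. According to the substitution, add column $y$ to column $x$ or subtract it, and then delete column $y$. No cancellation occurs, so the result is a square realisation of $\inn{H}{U}$, and thus non-singular. Hence $U \cup \{y\}$ is stiff, a contradiction.
\end{proof}

\begin{lem}\label{lem:parts}
  Let $G$ be critical and pure with $|V| \ge 2$, such that no two tight sets cover $V$. Then $V$ has a partition into tight sets such that every stiff set lies within one part, and every part $P$ fulfils
  \begin{equation}\label{eq:part}
    \sum_{v \in P} 2^{-\vd_{\inn{G}{P}}(v)} \ge \tfrac14 .
  \end{equation}
\end{lem}
\begin{proof}
  Take the connected components of the hypergraph of stiff sets. Singletons are tight and fulfil \eqref{eq:part}. Each component is built from a singleton by adding intersecting stiff sets one at a time. So consider a tight set $P$ and a stiff set $U$ such that $I := U \cap P$ and $X := U \sm P$ are non-empty. We show that $P \cup U$ is tight and fulfils \eqref{eq:part}.

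  Let $J := \inn{G}{U} \sm \inn{G}{I}$. Then $|J| = |U| - 1 - c(\inn{G}{I}) \ge |X|$. Since $P \cup U \ne V$, we also have
  \[
    |P| - 1 + |J| \le c(\inn{G}{P \cup U}) \le |P| + |X| - 1 .
  \]
  So equality holds throughout. Thus $I$ and $P \cup U$ are tight, and $\inn{G}{P \cup U} = \inn{G}{P} \cup J$. It remains to show $\sum_{v \in X} 2^{-\vd_J(v)} \ge 1/4$.

  Write a good assignment of $I$ as a vector $z \in \{-1,1\}^I$, and choose a realisation of $\inn{G}{I}$ with $z$ in its kernel. Its $|I|-1$ rows are independent because $U$ is stiff, so they span $z^\perp$. For each $C \in J$ meeting $I$, choose $b_C \in \mathbb{R}^I$ with the sign pattern of $C$ on $I$ and with $b_C \cdot z \ne 0$. Obtain $J'$ from $J$ by replacing, in each such $C$, the literals over $I$ by one literal of a new variable $\rho$, with the sign of $b_C \cdot z$.

  We claim that $J'$ is independent. Suppose a non-trivial combination of the rows of some realisation vanishes. Replace each non-zero $\rho$-entry by the positive multiple of $b_C$ whose product with $z$ equals that entry. This gives a realisation of $J$ in which the same combination is zero on $X$ and lies in $z^\perp$ on $I$. So it is a combination of the rows chosen for $\inn{G}{I}$, contradicting the stiffness of $U$. Now Lemma \ref{lem:kraft}, applied to $J'$, finishes the proof.
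\end{proof}

Next we use Lemma \ref{lem:phase} again, this time only to locate a suitable pair. Its steps are discarded afterwards, so their cost does not enter the final bound.

\begin{lem}\label{lem:pair}
  Let $G$ be as in Lemma \ref{lem:parts}, with $k := \delta(G) \ge 2$ and $w(G) \le 2^{-9}/k$. Then there are two variables which lie in no common stiff set and occur together in at least $k - k^{0.9} - 8 - 20\log_2 k$ clauses.
\end{lem}
\begin{proof}
  \emph{Contracting the parts.} For each part $P$ from Lemma \ref{lem:parts}, fix a good assignment and a new variable $p$. Substitute $p$ for the true and $\overline{p}$ for the false variables of $P$, and delete the clauses of $\inn{G}{P}$. Where a remaining clause contains both $p$ and $\overline{p}$, drop one of them. Let $G_0$ be the resulting pure system.

  A solution of $G_0$ would yield one of $G$. The parts are tight, so $\delta(G_0) = k$. If $U \ne V$ is the union of $i \ge 1$ parts, then $c(\inn{G}{U}) - (|U| - i) \le i-1$ clauses of $G_0$ lie within the corresponding $i$ variables. So $G_0$ is critical, and it has at least two variables.

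  Let $x_P \in P$ minimise $m_{\partial P}$, and put $\lambda(p) := 2^{m_{\partial P}(x_P)}$. Since $\vd_{G_0}(p) = |\partial P|$, every $v \in P$ fulfils $w_G(v) \ge 2^{-\vd_{\inn{G}{P}}(v)} \lambda(p) w_{G_0}(p)$. By \eqref{eq:part},
  \[
    \sum_p \lambda(p) w_{G_0}(p) \le 4 w(G) \le 2^{-7}/k .
  \]

  \emph{Reducing the deficiency.} Write $\Lambda$ for this sum, taken for the current system and the current coefficients. A step with $S = \emptyset$ gives an anchored system with $\delta - 1 = k$ and $\Lambda \le 2^{-6}/k$. Now apply Lemma \ref{lem:phase} as long as $\delta - 1 > k^{0.9}$, each time replacing $\lambda(p)$ by $\lambda(p) 2^{m_S(p)}$.

  Before the $j$-th application we have $k^{0.9} < (3/4)^{j-1} k$, and so $16^{j-1} \le (4/3)^{10(j-1)} < k$. Thus $\Lambda \le 2^{-6}$ at that point, and the lemma is applicable. We end with an anchored critical system $G_1$ with $1 \le \delta(G_1) \le k$ and $\Lambda \le 1/4$.

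  Let $T$ be the union of the disjoint families $S$ from these applications, regarded as clauses of $G$. Then $|T| \ge k + 1 - \delta(G_1) \ge k - k^{0.9}$. Let $p$ be a variable of $G_1$. A clause of $T$ missing $x_P$ either lies in $\partial P$, or it missed $p$ when it was deleted. Therefore the final coefficients fulfil
  \[
    m_T(x_P) \le \log_2 \lambda(p).
  \]

  \emph{Choosing the pair.} By Lemma \ref{lem:weak} we have $w(G_1) \ge 2^{-5} k^{-10}$. So $G_1$ has a variable $p$ with $\lambda(p) \le 16 k^{10}$. As $w(G_1) < 1/2$, there are further variables, and we can perform a step with $Z_0 = \{p\}$ and $S = \emptyset$. The resulting anchored system does not contain $p$, has deficiency between $2$ and $k+1$, and has $\Lambda \le 1/2$. By Lemma \ref{lem:weak} again, it has a variable $q$ with $\lambda(q) \le 16k^{10}$.

  The corresponding variables $x_P$ and $x_Q$ lie in different parts, and each of them misses at most $4 + 10 \log_2 k$ clauses of $T$.
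\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
  For real $t \ge 0$ let $h(t) := \max(1, t - 60t^{0.9})$. This function is non-decreasing, and $h(t) \le t+1$. Choose $k_0 \ge 2$ such that all $k \ge k_0$ fulfil
  \[
    h(k) \ge k/2, \qquad 8 + 20 \log_2 k \le k^{0.9}, \qquad 2h(k/2 + 2k^{0.9}) \le h(k).
  \]
  The last inequality holds for large $k$ because $60 \cdot 2^{0.1} - 4 > 60$. Put $\gamma := 2^{-10} k_0^{-10}$. By Lemma \ref{lem:restrict} it suffices to prove
  \[
    w(G) \ge \gamma / h(\delta(G)) \quad \text{for all critical pure systems } G .
  \]
  Let $G$ be a counterexample with the fewest variables, and let $k := \delta(G)$. Then $|V| \ge 2$, and $k \ge k_0$ by Lemma \ref{lem:weak}. In particular $w(G) \le 2^{-9}/k$.

  Suppose first that two tight sets cover $V$. Their complements are disjoint, so for one of them, say $Z$, the set $X := V \sm Z$ carries at most half of $w(G)$. Choose $C \in \partial Z$, and let $H$ be $G[X]$ without $C$. Then $\delta(H) = k$. The weights on $X$ at most double, so $w(H) \le w(G)$.

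  Moreover, $H$ is balanced lean. Indeed, combine a non-trivial balanced autarky of $H$ with a good assignment of all other variables of $G$. This balances all clauses except possibly $C$, and it can fail on $C$ only if the autarky touches $C$. In that case complementing the good assignment balances $C$, because $C$ meets $Z$. Either way $G$ would have a solution. So Lemma \ref{lem:restrict} applies to $H$ and yields a smaller counterexample.

  Hence no two tight sets cover $V$. By Lemmas \ref{lem:pair} and \ref{lem:identify} there is a critical pure system $G'$ with fewer variables, $\delta(G') \le k/2 + 2k^{0.9}$, and
  \[
    w(G') \le 2w(G) < 2\gamma/h(k) \le \gamma/h(\delta(G')).
  \]
  This is again a smaller counterexample, a contradiction.
\end{proof}

\section{On the sharpness of the bound}
\label{sec:lower}

We now show that the terms $\log_2 n$ and $\log_2(k+1)$ are needed simultaneously.

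\begin{thm}\label{thm:lower}
  Let $k \ge 0$ and $n \ge r := r(k)$. There is a balanced lean clause-set $F$ with $n$ variables, $\sigma(F) = \delta(F) = k$, and
  \[
    \mvd(F) \ge \nM(k+1) + \lfloor \log_2(n/r) \rfloor .
  \]
\end{thm}
\begin{proof}
  Let $j := \lfloor \log_2(n/r) \rfloor$, and divide the variables into $r$ blocks of size at least $2^j$. Make each block the leaf set of a rooted tree in which every inner node has two children and every leaf has depth at least $j$. The clause-set $F$ has two kinds of clauses.
  \begin{itemize}
  \item Each inner node gives a \emph{tree clause}. It contains the leaves of the left subtree positively and those of the right subtree negatively.
  \item There are $k+r$ distinct \emph{full clauses}, each containing all $n$ variables. They include the $2^{r-1}$ full clauses which have constant sign on each block and are positive on the first block. The others are arbitrary. By \eqref{eq:r} such a choice is possible.
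  \end{itemize}
  Every variable has degree at least $k + r + j = \nM(k+1) + j$. There are $n-r$ tree clauses, so $\delta(F) = k$. Any $i$ leaves of one tree together have at least $i-1$ inner nodes above them. Thus a non-empty variable set $X$ meets at least $|X|-r$ tree clauses and all $k+r$ full clauses. Hence $\sigma(F) = k$.

  Let $\varphi$ be a balanced autarky, and regard ``unassigned'' as a third value. We show by induction that $\varphi$ is constant on the leaves below each node. Suppose it is constant on both subtrees of an inner node, but with different values. Then it touches the tree clause of that node, and all assigned literals of this clause have the same truth value, which is impossible.

  So $\varphi$ is constant on each block. Consequently there is one of the $2^{r-1}$ prescribed full clauses in which all assigned literals have the same truth value. This clause must be untouched, and so $\varphi$ is empty.
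\end{proof}

Remarks:
\begin{enumerate}
\item In each tree the numbers $2^{-\mathrm{depth}}$ of the leaves sum to $1$. Hence $\sum_v 2^{-\vd_F(v)} = r\,2^{-k-r} \le r/((k+1)2^k)$. So for every $k$ the inequality of Theorem \ref{thm:upper} is optimal up to a factor $O(\log(k+2))$.
\item For $k = 2^{r-1} - r$ the examples are minimal: after deleting any clause, all the others can be balanced. For a full clause, make all its literals true. For a tree clause, set the leaves of its right subtree to $0$ and all other variables to $1$. So requiring minimality does not restore the bound of \cite{KZ10}.
\item Read as L-matrices, the examples show that for $n \ge r$ Part 2 of Corollary \ref{cor:apps} is optimal up to $\log_2 r + O(1)$. They use negative literals, so they do not show this for Part 1.
\end{enumerate}

\section{Conclusion and open problems}
\label{sec:open}

Passing from lean to balanced lean clause-sets with $n \ge r(k)$ variables raises the non-Mersenne bound by $\log_2 n$, up to an error of $\log_2 r(k) + O(1)$. The following questions remain:
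\begin{enumerate}
\item How much can Corollary \ref{cor:apps} be improved for hypergraphs of large deficiency, where no negation is available?
\item In our examples each block has a boundary of only $\nM(k+1)$ clauses. Does every critical pure system with at least two variables have a set $\emptyset \ne U \subsetneq V$ with $|\partial U|$ bounded in terms of the deficiency alone?
\item Our constant $\gamma$ is very small, and we have not tried to optimise it. What is the exact value of $B(k,n)$?
\end{enumerate}
Concerning the last question, we expect the examples to be on the correct side of the gap in \eqref{eq:main}.

\begin{conj}\label{con:gap}
  For $k \ge 0$ and $n \ge r(k)$ we have $B(k,n) = \nM(k+1) + \log_2(n/r(k)) + O(1)$, with an absolute constant.
\end{conj}

\end{document}
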